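# A Short Proof of the Clustering Bound for Total Variation Minimization in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized total variation minimization (GTVMin) trains one model per node of a similarity graph and penalizes disagreement along the edges. Jung bounded the spread of the learnt parameters within a cluster in terms of the cluster's loss, algebraic connectivity and boundary. We prove this bound directly, for arbitrary non-negative losses, by one subtraction of objective values and one eigenvector expansion. The proof keeps Jung's comparison point but needs no auxiliary objective functions. It gives a slightly smaller boundary term, which is attained. We also show that, for general losses, neither of its two steps can be avoided.

**Index Terms.** Federated learning, clustering, total variation, graph Laplacian, algebraic connectivity.

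## I. Introduction

Federated learning (FL) fits models to datasets held by different users. When these datasets differ statistically, each user needs a personalized model, yet may have too little data to train it alone. GTVMin lets similar users support each other by penalizing differences between their parameters along the edges of a graph [1].

For convex losses and a norm as penalty, SarcheshmehPour et al. [1] analyze the resulting clusters through network flows. For the squared Euclidean norm and arbitrary non-negative losses, Jung [2, Thm. 1] bounds the distance of the learnt parameters from their cluster average. A version of this bound appears in [3, Prop. 6.1]. Recent work on least-squares GTVMin addresses a different quantity, the test error in high dimensions [4].

The simplest proof of the bound known to us is the one in [2]. It argues by contradiction. It splits the objective into two functions, obtains a third by freezing the parameters outside the cluster, and estimates this function from above and from below in two separate chains of inequalities. The lower estimate uses a spectral inequality, which is referred to the min-max theorem for a Kronecker product.

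**Contribution.** We reduce the proof to two displayed lines, one of which proves the spectral inequality. We track the *change* of the objective when the cluster is reset to a common value, using the rule that a non-negative summand cannot grow by more than its new value. This single estimate replaces the auxiliary functions, both chains and the contradiction. The only outside facts used are the triangle inequality and the diagonalization of symmetric matrices.

The gain is in the argument, and its two ingredients are not new. The reset is Jung's [2], and comparison with a point where a penalty vanishes is standard for penalty methods [5]. The spectral inequality is the Poincaré inequality for graphs, which goes back to Fiedler [6]; see [7, Sec. 8] for induced subgraphs. Proposition 1 makes precise why both ingredients are needed.

**Outline.** Section II fixes the setting, and Section III states and discusses the bound. Section IV contains its entire proof. Section V, which that proof does not use, constructs the examples for Proposition 1.

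## II. Problem Formulation

We use the setting of [2]. This section contains only definitions: the clusters (Section II-A), the graph (Section II-B) and the learning method (Section II-C).

### A. Clustered Federated Learning

Each user $i\in\mathcal V=\{1,\dots,n\}$ has parameters $\mathbf w^{(i)}\in\mathbb R^d$ and a local loss function $L_i\ge 0$. We assume neither convexity nor continuity. The value $+\infty$ is allowed, so that a loss may encode a constraint. A cluster is a set $\mathcal C\subseteq\mathcal V$ of users who are served well by a single parameter vector.

**Assumption 1.** There are $\overline{\mathbf w}\in\mathbb R^d$ and $\varepsilon\in[0,\infty)$ such that
$$\sum_{i\in\mathcal C}L_i(\overline{\mathbf w})\le\varepsilon .$$

We fix one such cluster. We take $|\mathcal C|\ge2$, since a single node does not deviate from its own average.

### B. Similarity Graph

The users are the nodes of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with edge weights $A_{i,j}>0$. An edge is *internal* if both ends lie in $\mathcal C$, and a *boundary edge* if exactly one does. We write $|\partial\mathcal C|$ for the total weight of the boundary edges.

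The Laplacian $\mathbf L^{(\mathcal C)}$ of the cluster is the symmetric matrix with quadratic form
$$\mathbf x^T\mathbf L^{(\mathcal C)}\mathbf x=\sum_{\{i,j\}\text{ internal}}A_{i,j}(x_i-x_j)^2,\qquad \mathbf x\in\mathbb R^{\mathcal C}. \tag{1}$$
This form is non-negative and vanishes on constant vectors. So the eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_{|\mathcal C|}$, and we can choose corresponding orthonormal eigenvectors $\mathbf q_1,\dots,\mathbf q_{|\mathcal C|}$ with $\mathbf q_1$ constant.

### C. Generalized Total Variation Minimization

The total variation of $\mathbf w=(\mathbf w^{(i)})_{i\in\mathcal V}$ on a node set $\mathcal S$ is
$$\mathrm{TV}_{\mathcal S}(\mathbf w):=\sum_{\{i,j\}\in\mathcal E,\ i,j\in\mathcal S}A_{i,j}\|\mathbf w^{(i)}-\mathbf w^{(j)}\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. Given $\alpha\ge0$, GTVMin minimizes
$$f(\mathbf w):=\sum_{i\in\mathcal V}L_i(\mathbf w^{(i)})+\alpha\,\mathrm{TV}_{\mathcal V}(\mathbf w). \tag{2}$$
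Thus $f$ has one non-negative summand per node and one per edge.

A solution is any minimizer $\widehat{\mathbf w}$ with $f(\widehat{\mathbf w})<\infty$. For real-valued losses, finiteness is automatic. The deviation of a solution from its cluster average is
$$\widetilde{\mathbf w}^{(i)}:=\widehat{\mathbf w}^{(i)}-\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\widehat{\mathbf w}^{(j)},\qquad i\in\mathcal C .$$

## III. Main Result

Internal edges pull the parameters of a cluster together, while the losses and the boundary edges may pull them apart. The theorem weighs these effects against each other.

**Theorem 1.** Let $\widehat{\mathbf w}$ be a solution of GTVMin and let $\mathcal C$ satisfy Assumption 1. Let $R\ge0$ satisfy $\|\widehat{\mathbf w}^{(j)}\|\le R$ for all $j\notin\mathcal C$. Then
$$\alpha\lambda_2\sum_{i\in\mathcal C}\|\widetilde{\mathbf w}^{(i)}\|^2\le\varepsilon+\alpha|\partial\mathcal C|\big(\|\overline{\mathbf w}\|+R\big)^2. \tag{3}$$

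The proof is given in Section IV.

Since $(r+R)^2\le2(r^2+R^2)$ for every real $r$, dividing (3) by $\alpha\lambda_2$ gives
$$\sum_{i\in\mathcal C}\|\widetilde{\mathbf w}^{(i)}\|^2\le\frac1{\alpha\lambda_2}\Big[\varepsilon+2\alpha|\partial\mathcal C|\big(\|\overline{\mathbf w}\|^2+R^2\big)\Big] \tag{4}$$
whenever the right side is defined. This is exactly [2, Thm. 1]. It includes single-model FL, where $\mathcal C=\mathcal V$ and $|\partial\mathcal C|=0$. As in [2], the bound concerns the spread within the cluster, not the distance between the cluster average and $\overline{\mathbf w}$.

The next statement shows how little room remains in the bound and in its proof.

**Proposition 1.** Fix $\alpha>0$.

- **(a)** For any prescribed values $\varepsilon,\|\overline{\mathbf w}\|,R\ge0$ and $|\partial\mathcal C|>0$, some instance has a solution with equality in (3).

Now let $\mathcal G$ be connected, let $\mathcal C=\mathcal V$, and let $\mathbf x=(\mathbf x^{(i)})_{i\in\mathcal V}$ be any non-constant choice of parameters.

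- **(b)** There are losses satisfying Assumption 1 with $\varepsilon=0$ for which $(\overline{\mathbf w},\dots,\overline{\mathbf w})$ is the only point with a smaller objective value than $\mathbf x$.
- **(c)** There are losses satisfying Assumption 1 with $\varepsilon=\alpha\mathrm{TV}_{\mathcal V}(\mathbf x)$ for which $\mathbf x$ is a solution.

The proof is given in Section V.

In (b), the point $\mathbf x$ violates (3), and a single comparison point witnesses that it is not a solution. So for general losses, optimality against all other points together cannot replace the reset of the cluster. In (c), either of (3) and (4), applied to $\mathbf x$, is precisely the Poincaré inequality for $\mathbf x$. So every proof of the bound also proves that inequality. These are the two steps of the next section.

## IV. Proof of Theorem 1

Change $\widehat{\mathbf w}$ into $\mathbf v$ by writing $\overline{\mathbf w}$ at every node of $\mathcal C$. The summands of $f$ are non-negative, so none grows by more than its new value. Hence the losses in $\mathcal C$ grow by at most $\varepsilon$ in total. The term of a boundary edge $\{i,j\}$, with $j\notin\mathcal C$, grows by at most $\alpha A_{i,j}\|\overline{\mathbf w}-\widehat{\mathbf w}^{(j)}\|^2\le\alpha A_{i,j}(\|\overline{\mathbf w}\|+R)^2$. The terms of the internal edges drop to zero, and nothing else changes. Since $\widehat{\mathbf w}$ minimizes $f$,
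$$0\le f(\mathbf v)-f(\widehat{\mathbf w})\le\varepsilon+\alpha|\partial\mathcal C|\big(\|\overline{\mathbf w}\|+R\big)^2-\alpha\,\mathrm{TV}_{\mathcal C}(\widehat{\mathbf w}). \tag{5}$$

It remains to show that $\mathrm{TV}_{\mathcal C}(\widehat{\mathbf w})\ge\lambda_2\sum_{i\in\mathcal C}\|\widetilde{\mathbf w}^{(i)}\|^2$. Both sides are sums over the $d$ coordinates, so we may take $d=1$ and write $(\widehat{\mathbf w}^{(i)})_{i\in\mathcal C}=\sum_k c_k\mathbf q_k$. Subtracting the average removes the constant component $c_1\mathbf q_1$. Therefore, by (1),
$$\mathrm{TV}_{\mathcal C}(\widehat{\mathbf w})=\sum_{k\ge2}\lambda_kc_k^2\ \ge\ \lambda_2\sum_{k\ge2}c_k^2=\lambda_2\sum_{i\in\mathcal C}\|\widetilde{\mathbf w}^{(i)}\|^2. \tag{6}$$
Inserting (6) into (5) gives (3). ∎

## V. Proof of Proposition 1

**Part (a).** Let $r$ and $b$ be the prescribed values of $\|\overline{\mathbf w}\|$ and $|\partial\mathcal C|$. Take $d=1$, $\overline{\mathbf w}=r$, the path $1-2-3$ with both weights equal to $b$, and $\mathcal C=\{1,2\}$. Then $\lambda_2=2b$. Put
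$$M:=\varepsilon+\alpha b(r+R)^2,\qquad s:=\sqrt{M/(\alpha b)},\qquad \widehat{\mathbf w}:=(-R-s,\,-R,\,-R).$$
Define the losses by
$$L_1(r)=\varepsilon,\qquad L_1(-R-s)=L_2(r)=L_2(-R)=L_3(-R)=0,$$
and let them equal $M$ at all other arguments. This is consistent, because $r=-R-s$ forces $s=0$ and hence $\varepsilon=0$. Assumption 1 holds.

A point with $f<M$ must use only the listed arguments, which leaves at most four candidates. The points $\widehat{\mathbf w}$, $(r,r,-R)$ and $(r,-R,-R)$ each have value $M$. The point $(-R-s,r,-R)$ has value at least $\alpha bs^2=M$. So $\widehat{\mathbf w}$ is a solution. The left side of (3) is $\alpha\cdot2b\cdot s^2/2=M$, which equals the right side.

**Parts (b) and (c).** Put $T:=\alpha\mathrm{TV}_{\mathcal V}(\mathbf x)>0$. Choose $\overline{\mathbf w}$ so far away that $\alpha A_{i,j}\|\overline{\mathbf w}-\mathbf x^{(i)}\|^2\ge T$ for every node $i$ and every neighbour $j$ of $i$. In particular, $\overline{\mathbf w}\ne\mathbf x^{(i)}$ for all $i$. For $\varepsilon\in\{0,T\}$, define
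$$L_i(\mathbf x^{(i)})=0,\qquad L_i(\overline{\mathbf w})=\varepsilon/n,\qquad L_i=T\ \text{ elsewhere}.$$
Then Assumption 1 holds, $f(\mathbf x)=T$ and $f(\overline{\mathbf w},\dots,\overline{\mathbf w})=\varepsilon$.

Consider any other point $\mathbf w$. If $\mathbf w^{(i)}\notin\{\mathbf x^{(i)},\overline{\mathbf w}\}$ for some $i$, then node $i$ contributes $T$ to $f(\mathbf w)$. Otherwise both kinds of value occur. By connectivity, some edge then joins a node $i$ with value $\mathbf x^{(i)}$ to a node with value $\overline{\mathbf w}$, and this edge contributes at least $T$. In both cases $f(\mathbf w)\ge T$. The choice $\varepsilon=0$ gives (b), and $\varepsilon=T$ gives (c). ∎
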